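# Short Proofs of Exact Regularization and Generalization in Wasserstein Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu, Li and Mao determined the loss functions for which type-$p$ Wasserstein distributionally robust optimization (DRO) with affine decision rules coincides with norm regularization. We give a short proof of their characterization. Sufficiency follows from one perturbation formula for all four of their losses, and necessity from the equality case of one scalar inequality. The proof covers every real $p>1$ and drops the assumptions of convexity and Lipschitz continuity.

We also prove their generalization bounds, in corrected form, without invoking any concentration theorem for the Wasserstein metric. For $p=1$ we obtain their radius. For $p>1$ the radius printed in their 2022 paper must be replaced by its $p$th root, up to a constant factor, and we show that this change is unavoidable.

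**Key-words:** distributionally robust optimization, Wasserstein metrics, regularization, finite-sample guarantees

## 1 Introduction

Many robust models for classification, regression and portfolio selection can be written as

$$\inf_{\boldsymbol\beta\in\mathcal D}\ \sup_{F\in\overline{\mathcal B}_p(F_0,\varepsilon)}\rho^F(Y\cdot\boldsymbol\beta^\top\mathbf X).\tag{1}$$

Here $(Y,\mathbf X)\in\{-1,1\}\times\mathbb R^n$ has distribution $F$, the functional $\rho$ measures risk, and the supremum runs over a type-$p$ Wasserstein ball. Wu, Li and Mao (2022), henceforth WLM, single out two main results about this model. Our references to their theorems and proofs concern the version of December 12, 2022.

One result, our principal subject, is the exact regularization theorem (their Theorem 6, with the converse in Theorem 7). For $\rho(Z)=\mathbb E[\ell^p(Z)]$, it identifies precisely four types of loss for which (1) is a norm-regularized problem. Their proof passes through a projection theorem and two reduction lemmas, and then checks the losses separately. The converse splits the perturbations into two classes, estimates these with a truncation lemma and a binomial expansion, and uses convexity to recover the loss from its slopes.

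Our proof needs none of these steps. The four losses are the functions $\max\{0,\,x+b_+,\,-x+b_-\}$, so they can be treated together. Conversely, testing the regularization identity at a point mass gives

$$\ell(x)=\max\{0,\ \ell(x+\varepsilon)-\varepsilon,\ \ell(x-\varepsilon)-\varepsilon\},$$

and letting $\varepsilon\to\infty$ produces the formula for $\ell$. This proves the full theorem under weaker hypotheses (Theorem 3). The same argument gives their Theorem 5 on additive regularization (Theorem 4).

The other result is a confidence bound (their Theorem 1), from which uniform bounds follow (their Theorems 3 and 4). These statements cannot all be proved as printed. They fail for $p>1$, and the clause of their Theorem 1 about the optimized decision fails even for $p=1$. We give counterexamples and prove the corrected statements. WLM import the main difficulty from Fournier and Guillin (2015), whereas we derive the required concentration directly from Jensen's and Markov's inequalities. Our uniform bound has no residual term and requires no continuity of $\rho$.

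### Related work

*On generalization bounds.* The revised paper of Wu et al. (2025) already replaces the original general bound by one with radius of order $N^{-1/(2p)}$, up to a logarithm. That bound assumes only polynomial moments and rests on Olea et al. (2022); we do not reprove it.

Our Lemma 2(ii) is the one-dimensional light-tailed case of Fournier and Guillin (2015, Theorem 2), so only its proof is a contribution. Larsson et al. (2023) obtain more general estimates using a decomposition into annuli and self-normalized empirical processes. We start from a classical comparison of $W_p^p$ with a weighted distance between distribution functions (see Bobkov and Ledoux (2019)). The remaining tools are standard, and the saving comes from the choice of weight. The construction in Lemma 1 is that of WLM, who relate it to Mao et al. (2022). The covering argument adapts the one WLM take from Gao (2022).

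*On the equivalence with regularization.* Earlier identities are due to Shafieezadeh-Abadeh et al. (2019) for $p=1$ and to Blanchet et al. (2019) for the square loss. Chu et al. (2024) give elementary sufficient conditions for general costs and empirical reference distributions. Wu et al. (2025) state the characterization for all real $p>1$, still for convex Lipschitz losses. Zhang et al. (2026) prove an analogue for convex losses with an optimized intercept.

The two perturbations in our sufficiency proof, one proportional to the loss and one a rare large jump, come from WLM; we merge their cases. The first also appears in Olea et al. (2022). The majorant in our converse is a weak-duality certificate of the usual kind (Blanchet and Murthy (2019)), related to the concave majorants of Chu (2026). What we add is the use of its contact point to derive the functional equation above.

Section 2 fixes notation. Sections 3 and 4, which are independent of each other, present the generalization and regularization results. Section 5 concludes, and Appendices A and B contain the deferred proofs.

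## 2 The Wasserstein DRO Model

### 2.1 Preliminaries

Fix a norm $\|\cdot\|$ on $\mathbb R^n$ with dual norm $\|\cdot\|_*$. For each $\boldsymbol\beta$, choose $\mathbf v_{\boldsymbol\beta}$ such that

$$\|\mathbf v_{\boldsymbol\beta}\|=1,\qquad \boldsymbol\beta^\top\mathbf v_{\boldsymbol\beta}=\|\boldsymbol\beta\|_*.$$

We write $\|V\|_p$ for the $L^p$ norm of a real random variable, and $\mathcal M_p(\mathbb R^n)$ for the distributions with finite $p$th moment (bounded support if $p=\infty$).

The distance $W_p(F,F_0)$ is the infimum of the $L^p$ norm of $\|\mathbf Z-\mathbf Z_0\|$ over all couplings of $\mathbf Z\sim F$ and $\mathbf Z_0\sim F_0$. For scalar variables we use the absolute value. The closed ball of radius $\varepsilon$ is $\mathcal B_p(F_0,\varepsilon)$. The ball $\overline{\mathcal B}_p(F_0,\varepsilon)$ on $\{-1,1\}\times\mathbb R^n$ is defined likewise, using only couplings that preserve the label $Y$.

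We use two basic facts from optimal transport: for $p<\infty$, the distance $W_p$ satisfies the triangle inequality, and its infimum is attained (Villani (2009), Chapter 6 and Theorem 4.1). Every measure of risk $\rho$ is assumed to depend only on the distribution of its argument.

### 2.2 Losses for classification, regression, and risk minimization

Let $\mathcal G$ consist of the functions

$$g(x)=\max\{x+b_+,\,-x+b_-\},\qquad b_+,b_-\in[-\infty,\infty)\text{ not both }-\infty.$$

Its members are exactly $x+b$, $-x+b$ and $|x-m|+b$, with $m,b\in\mathbb R$. Their positive parts $g_+=\max\{g,0\}$ are therefore exactly the four losses of WLM:

$$(x-m)_+,\qquad (m-x)_+,\qquad (|x-m_1|-m_2)_+\ \ (m_2\geqslant0),\qquad |x-m|+b\ \ (b>0).\tag{2}$$

The $p$th powers of these functions include higher-order hinge losses, insensitive regression losses and the integrands of lower partial moments.

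## 3 Generalization bounds

Let $\widehat F_N$ be the empirical distribution of $N$ independent observations $(\widehat y_i,\widehat{\mathbf x}_i)$ from $F^*$. We seek radii $\varepsilon$ for which

$$\rho^{F^*}(Y\cdot\boldsymbol\beta^\top\mathbf X)\leqslant\sup_{F\in\overline{\mathcal B}_p(\widehat F_N,\varepsilon)}\rho^F(Y\cdot\boldsymbol\beta^\top\mathbf X)\quad\text{for every }\rho.\tag{3}$$

The following hypotheses, in force throughout this section, are Assumptions 1–3 of WLM.

**Assumption 1.** *We have $1\leqslant p<a<\infty$ and $A:=\mathbb E^{F^*}[\exp(\|\mathbf X\|^a)]<\infty$.*

**Assumption 2.** *The set $\mathcal D$ is nonempty, and $0<L\leqslant\|\boldsymbol\beta\|_*\leqslant U<\infty$ for all $\boldsymbol\beta\in\mathcal D$.*

### 3.1 Confidence bounds for a fixed decision

Set $\omega(u)=u^{1/2}$ for $0<u\leqslant1$ and $\omega(u)=u^{p/a}$ for $u>1$. The quantity in equation (12) of WLM is

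$$\varepsilon_{p,N}(\eta)=\omega\!\left(\frac{\log(c_1/\eta)}{c_2N}\right).$$

We take $c_1=3$. The constant $c_2>0$, fixed in (4) below, depends only on $p,a,A,U$.

**Theorem 1.** *For each fixed $\boldsymbol\beta\in\mathcal D$ and $\eta\in(0,1)$, inequality (3) holds with probability at least $1-\eta$ at the radius $\varepsilon=\varepsilon_{p,N}(\eta)^{1/p}/L$.*

Let $w(\boldsymbol\beta)$ be the $W_p$ distance between the laws of $Y\cdot\boldsymbol\beta^\top\mathbf X$ under $\widehat F_N$ and under $F^*$. The next two lemmas are proved in Appendix A.

**Lemma 1.** *If $\boldsymbol\beta\ne\mathbf0$ and $w(\boldsymbol\beta)\leqslant\varepsilon\|\boldsymbol\beta\|_*$, then (3) holds.*

**Lemma 2.** *There is a constant $C_0$, depending only on $p,a,A$, such that the following hold for all $u>0$.*

*(i) With probability at least $1-e^{-Nu}$, the function $w$ is Lipschitz with respect to $\|\cdot\|_*$, with constant $C_0\max\{1,u\}^{1/a}$.*

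*(ii) For each $\boldsymbol\beta$, with probability at least $1-2e^{-Nu}$, we have $w(\boldsymbol\beta)\leqslant C_0\|\boldsymbol\beta\|_*\,\omega(u)^{1/p}$.*

Since $\omega(u/c)\geqslant c^{-\min\{1/2,\,p/a\}}\omega(u)$ for $0<c\leqslant1$, we can choose $c_2$ so small that

$$C_0(1+U)\,\omega(u)^{1/p}\leqslant\omega(u/c_2)^{1/p}\quad\text{for all }u>0.\tag{4}$$

**Proof of Theorem 1.** Take $u=\log(3/\eta)/N$. By Lemma 2(ii) and (4), with probability at least $1-\eta$ we have $w(\boldsymbol\beta)\leqslant\varepsilon L\leqslant\varepsilon\|\boldsymbol\beta\|_*$. Now apply Lemma 1. □

### 3.2 Uniform bounds

Let $K$ be the smallest size of a subset of $\mathcal D$ that comes within $\|\cdot\|_*$-distance $1/N$ of every point of $\mathcal D$.

**Theorem 2.** *Let $\eta\in(0,1)$ and $\varepsilon=\varepsilon_{p,N}(\eta/K)^{1/p}/L$. With probability at least $1-\eta$, inequality (3) holds for all $\boldsymbol\beta\in\mathcal D$ simultaneously. In particular, it holds for any decision selected using the data.*

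The usual volume comparison gives $K\leqslant(1+2NU)^n$, so the radius is $O((n\log N/N)^{1/(2p)})$ as $N\to\infty$. For $p=1$, Theorem 2 implies Theorems 3 and 4 of WLM. It also removes their Assumptions 4 and 5, their residual $\tau_N$, and their extra failure probability $1/N$.

### 3.3 Why the corrections are needed

WLM state their bounds without the exponent $1/p$. The discrepancy arises because the estimate of Fournier and Guillin concerns $W_p^p$, while WLM apply it to $W_p$. The familiar two-point example shows that no other proof can avoid the exponent.

**Example 1.** Let $p>1$, $n=1$, $Y=1$ and $\mathcal D=\{1\}$, and let $X$ be uniform on $\{0,1\}$. Take $\rho(Z)=\mathbb E[\ell(Z)]$ with $\ell(x)=\min\{|x|^p,1\}$. This loss is Lipschitz, and all five assumptions of WLM hold.

For $x\in\{0,1\}$ we have $\ell(x+v)\leqslant x+|v|^p$. Thus the right side of (3) is at most $\bar x_N+\varepsilon^p$, where $\bar x_N$ is the sample mean, while the left side is $1/2$. Suppose that deterministic radii and residuals satisfy $\varepsilon_N^p+\tau_N=o(N^{-1/2})$. The central limit theorem then gives

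$$\mathbb P\big(1/2\leqslant\bar x_N+\varepsilon_N^p+\tau_N\big)\to1/2.$$

For $\eta<1/2$, this contradicts Theorems 1, 3 and 4 of WLM. It also shows that the order $N^{-1/(2p)}$ in our Theorem 1 is optimal.

Equation (13) of WLM substitutes the data-dependent optimizer into the bound for a fixed decision. That conclusion fails as well.

**Example 2.** Let $p=1$, $Y=1$ and $\rho=\mathbb E$, and use the maximum norm. Let $\mathbf X$ be uniform on $\{-1,1\}^n$ and let $\mathcal D$ be the standard basis. We may take $a=2$, $A=e$ and $L=U=1$ for every $n$, so the fixed-decision radius $\varepsilon$ does not depend on $n$.

Fix $N$ with $\varepsilon<1$. As $n\to\infty$, with probability tending to one, some coordinate equals $-1$ in all $N$ observations. The optimal in-sample risk is then at most $-1+\varepsilon<0$, although every decision has out-of-sample risk $0$.

## 4 Exact Regularization

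Following WLM, we state the results for balls on $\mathbb R^n$. In model (1), the vector $\mathbf Z$ corresponds to $Y\mathbf X$. The main theorem is as follows.

**Theorem 3.** *Let $p\in(1,\infty)$ and $C>0$, and let $\ell:\mathbb R\to[0,\infty)$ be Borel measurable. The following are equivalent.*

*(i) For all $F_0\in\mathcal M_p(\mathbb R^n)$, $\varepsilon\geqslant0$ and $\mathcal D\subseteq\mathbb R^n$,*

$$\inf_{\boldsymbol\beta\in\mathcal D}\sup_{F\in\mathcal B_p(F_0,\varepsilon)}\mathbb E^F[\ell^p(\boldsymbol\beta^\top\mathbf Z)]=\inf_{\boldsymbol\beta\in\mathcal D}\Big(\big(\mathbb E^{F_0}[\ell^p(\boldsymbol\beta^\top\mathbf Z)]\big)^{1/p}+C\varepsilon\|\boldsymbol\beta\|_*\Big)^p.$$

*(ii) $\ell=Cg_+$ for some $g\in\mathcal G$; that is, $\ell/C$ is one of the four losses in (2).*

The implication (ii)⇒(i) is Theorem 6 of WLM. The converse contains their Theorem 7, which further assumes that $p$ is an integer and that $\ell$ is convex and Lipschitz.

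The same method gives their Theorem 5 without its convexity assumption.

**Theorem 4.** *Let $p\in(1,\infty]$ and $C>0$. Let $\ell:\mathbb R\to\mathbb R$ be Borel measurable, with $\mathbb E|\ell(Z)|<\infty$ for all $Z\in L^p$. The following are equivalent.*

*(i) For all $F_0\in\mathcal M_p(\mathbb R^n)$, $\varepsilon\geqslant0$ and $\mathcal D\subseteq\mathbb R^n$,*

$$\inf_{\boldsymbol\beta\in\mathcal D}\sup_{F\in\mathcal B_p(F_0,\varepsilon)}\mathbb E^F[\ell(\boldsymbol\beta^\top\mathbf Z)]=\inf_{\boldsymbol\beta\in\mathcal D}\Big\{\mathbb E^{F_0}[\ell(\boldsymbol\beta^\top\mathbf Z)]+C\varepsilon\|\boldsymbol\beta\|_*\Big\}.$$

*(ii) $\ell=Cg$ for some $g\in\mathcal G$.*

Both converses use only one decision and reference distributions that are point masses. Restricting (i) to empirical distributions therefore admits no additional losses.

## 5 Conclusion

Exact regularization at point masses forces a functional equation whose limit is the formula for the loss. Convexity and Lipschitz continuity are thus consequences of the equivalence, and nonconvex losses provide no new instances of it. The generalization bounds, once their radius is corrected, follow from a scalar exponential moment estimate averaged over thresholds.

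## A Proofs of Section 3

**Proof of Lemma 1.** Fix the sample. Let $(Y_0,\mathbf X_0)\sim\widehat F_N$ and $Z_0=Y_0\boldsymbol\beta^\top\mathbf X_0$. Given $Z_0$, draw $Z$ according to an optimal coupling, so that $Z$ has the law of $Y\boldsymbol\beta^\top\mathbf X$ under $F^*$ and $\|Z-Z_0\|_p=w(\boldsymbol\beta)$. Put

$$\mathbf X'=\mathbf X_0+\frac{Y_0(Z-Z_0)}{\|\boldsymbol\beta\|_*}\,\mathbf v_{\boldsymbol\beta}.$$

The displacement has $L^p$ norm $w(\boldsymbol\beta)/\|\boldsymbol\beta\|_*\leqslant\varepsilon$, so the law of $(Y_0,\mathbf X')$ lies in $\overline{\mathcal B}_p(\widehat F_N,\varepsilon)$. Since $Y_0\boldsymbol\beta^\top\mathbf X'=Z$, the left side of (3) is one of the values in the supremum. □

**Proof of Lemma 2.** (i) Couple the projections along $\boldsymbol\beta$ and $\boldsymbol\beta'$ through the same point $(Y,\mathbf X)$. The triangle inequality and $p<a$ give

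$$|w(\boldsymbol\beta)-w(\boldsymbol\beta')|\leqslant\|\boldsymbol\beta-\boldsymbol\beta'\|_*\left[\Big(\frac1N\sum_{i=1}^N\|\widehat{\mathbf x}_i\|^a\Big)^{1/a}+\big(\mathbb E^{F^*}\|\mathbf X\|^a\big)^{1/a}\right].$$

By Jensen's inequality, $\mathbb E^{F^*}\|\mathbf X\|^a\leqslant\log A$. The variable $\exp(\sum_i\|\widehat{\mathbf x}_i\|^a)$ has mean $A^N$. Hence, by Markov's inequality, the empirical average exceeds $\log A+u$ with probability at most $e^{-Nu}$. This proves (i) for any $C_0\geqslant2(1+\log A)^{1/a}$.

(ii) For $u>1$, the claim follows from (i) and $w(\mathbf0)=0$. Let $u\leqslant1$, and assume by homogeneity that $\|\boldsymbol\beta\|_*=1$. Write $G$ and $\widehat G$ for the true and empirical distribution functions of $Z=Y\boldsymbol\beta^\top\mathbf X$.

Among intervals of a given length, the one centered at zero minimizes the integral of $|t|^{p-1}$. Therefore

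$$(y-x)^p\leqslant2^{p-1}p\int_x^y|t|^{p-1}\,\mathrm dt\qquad(x\leqslant y).$$

For $S$ uniform on $(0,1)$, exactly one of the quantiles $G^{-1}(S)$ and $\widehat G^{-1}(S)$ is at most $t$ with probability $|\widehat G(t)-G(t)|$. Applying the last inequality to this coupling gives

$$w(\boldsymbol\beta)^p\leqslant2^{p-1}p\int_{\mathbb R}|t|^{p-1}|\widehat G(t)-G(t)|\,\mathrm dt=\kappa\int_{\mathbb R}|D_t|\,\mu(\mathrm dt),\tag{5}$$

where

$$D_t=(1+|t|^a)\big(\widehat G(t)-G(t)\big),\qquad \mu(\mathrm dt)=\frac{2^{p-1}p\,|t|^{p-1}}{\kappa\,(1+|t|^a)}\,\mathrm dt.$$

The constant $\kappa$ normalizes $\mu$ to a probability measure. It is finite because $a>p$.

Up to sign, $ND_t$ is a sum of $N$ independent copies of $\xi_t-\mathbb E\xi_t$, where

$$\xi_t=(1+|t|^a)\mathbb 1_{\{Z>t\}}\quad(t\geqslant0),\qquad \xi_t=(1+|t|^a)\mathbb 1_{\{Z\leqslant t\}}\quad(t<0).$$

The weight was chosen so that $0\leqslant\xi_t\leqslant1+\|\mathbf X\|^a$. Thus $\mathbb Ee^{\xi_t}\leqslant eA$ for every $t$. For $|\lambda|\leqslant1$, the exponential series gives

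$$\mathbb Ee^{\lambda\xi_t}\leqslant1+\lambda\mathbb E\xi_t+\lambda^2\mathbb Ee^{\xi_t}\leqslant\exp(\lambda\mathbb E\xi_t+eA\lambda^2).$$

Use this with $\lambda=\pm\sqrt u$. By Jensen's inequality for $\mu$, the bound $e^{|x|}\leqslant e^x+e^{-x}$, and independence,

$$\mathbb E\exp\Big(N\sqrt u\int|D_t|\,\mu(\mathrm dt)\Big)\leqslant\int\mathbb E\exp\big(N\sqrt u\,|D_t|\big)\,\mu(\mathrm dt)\leqslant2\exp(eANu).$$

Markov's inequality and (5) now yield

$$\mathbb P\big(w(\boldsymbol\beta)^p>\kappa(1+eA)\sqrt u\big)\leqslant2e^{-Nu}.$$

Both parts hold with $C_0=\max\{2(1+\log A)^{1/a},\,(\kappa(1+eA))^{1/p}\}$. □

**Proof of Theorem 2.** Take $u=\log(3K/\eta)/N$. Since $u\geqslant1/N$, we have $\max\{1,u\}^{1/a}/N\leqslant\omega(u)^{1/p}$. Apply Lemma 2(i) once, and Lemma 2(ii) at each of the $K$ covering points. The total failure probability is at most $(2K+1)e^{-Nu}\leqslant\eta$. On the remaining event, every $\boldsymbol\beta\in\mathcal D$ satisfies

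$$w(\boldsymbol\beta)\leqslant C_0U\omega(u)^{1/p}+C_0\omega(u)^{1/p}\leqslant\varepsilon L\leqslant\varepsilon\|\boldsymbol\beta\|_*,$$

where the second inequality is (4). Lemma 1 finishes the proof. □

## B Proofs of Section 4

Dividing $\ell$ by $C$, we assume throughout that $C=1$.

### B.1 Proof of Theorem 3

**(ii)⇒(i).** We prove the identity for each $\boldsymbol\beta$. Let $\mathbf Z_0\sim F_0$, and put

$$Z_0=\boldsymbol\beta^\top\mathbf Z_0,\qquad h=\|\ell(Z_0)\|_p,\qquad r=\varepsilon\|\boldsymbol\beta\|_*.$$

Since $\ell=g_+$ is 1-Lipschitz, every coupling satisfies $\ell(\boldsymbol\beta^\top\mathbf Z)\leqslant\ell(Z_0)+\|\boldsymbol\beta\|_*\|\mathbf Z-\mathbf Z_0\|$. By Minkowski's inequality, the worst-case value is at most $(h+r)^p$.

For the reverse bound, let $\sigma(x)=1$ if $g(x)=x+b_+$, and $\sigma(x)=-1$ otherwise. Then $g(x+\sigma(x)t)=g(x)+t$ for all $t\geqslant0$. For any random variable $T\geqslant0$ with $\|T\|_p=1$, the vector

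$$\mathbf Z=\mathbf Z_0+\varepsilon\,\sigma(Z_0)\,T\,\mathbf v_{\boldsymbol\beta}\tag{6}$$

has its law in the ball and satisfies $g(\boldsymbol\beta^\top\mathbf Z)=g(Z_0)+rT$.

If $h>0$, take $T=\ell(Z_0)/h$. Then $\ell(\boldsymbol\beta^\top\mathbf Z)=(1+r/h)\ell(Z_0)$, which has $L^p$ norm $h+r$.

If $h=0$, then $g(Z_0)\leqslant0$ almost surely. Take $T$ independent of $\mathbf Z_0$, equal to $\delta^{-1/p}$ with probability $\delta$ and to $0$ otherwise. By bounded convergence,

$$\mathbb E[\ell^p(\boldsymbol\beta^\top\mathbf Z)]=\mathbb E\big[(\delta^{1/p}g(Z_0)+r)_+^p\big]\to r^p\qquad(\delta\downarrow0).$$

**(i)⇒(ii).** Take $\mathcal D=\{\boldsymbol\beta\}$ with $\|\boldsymbol\beta\|_*=1$, and let $F_0$ be the point mass at $x\mathbf v_{\boldsymbol\beta}$. If the law of $\mathbf Z$ is in the ball, then $V=\boldsymbol\beta^\top\mathbf Z-x$ satisfies $\|V\|_p\leqslant\varepsilon$. Every such $V$ arises in this way, from $\mathbf Z=(x+V)\mathbf v_{\boldsymbol\beta}$. Hence

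$$\sup_{\|V\|_p\leqslant\varepsilon}\mathbb E[\ell^p(x+V)]=(\ell(x)+\varepsilon)^p\qquad(x\in\mathbb R,\ \varepsilon\geqslant0).\tag{7}$$

Taking $V$ to be a constant $v$ and $\varepsilon=|v|$ shows that $\ell$ is 1-Lipschitz.

Fix $\varepsilon>0$ and a point $x$ with $c:=\ell(x)>0$. For all $v\in\mathbb R$,

$$\ell^p(x+v)\leqslant(c+|v|)^p\leqslant(c+\varepsilon)^{p-1}\big(c+\varepsilon|v/\varepsilon|^p\big)=:\phi(v).\tag{8}$$

The second inequality is the convexity of $s\mapsto s^p$ at the points $1$ and $|v|/\varepsilon$, with weights proportional to $c$ and $\varepsilon$. It is strict unless $|v|=\varepsilon$.

The gap $\phi(v)-\ell^p(x+v)$ is continuous and nonnegative. It tends to infinity as $|v|\to\infty$, because the coefficient of $|v|^p$ in $\phi$ is $(1+c/\varepsilon)^{p-1}>1$. It therefore attains a minimum $\gamma\geqslant0$. Whenever $\|V\|_p\leqslant\varepsilon$,

$$\mathbb E[\ell^p(x+V)]\leqslant\mathbb E[\phi(V)]-\gamma\leqslant(c+\varepsilon)^p-\gamma,$$

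so (7) forces $\gamma=0$. At a minimizer $v$, both inequalities in (8) are then equalities. Thus $|v|=\varepsilon$ and $\ell(x+v)=\ell(x)+\varepsilon$.

It follows that, for all $x\in\mathbb R$ and $\varepsilon>0$,

$$\ell(x)=\max\{0,\ \ell(x+\varepsilon)-\varepsilon,\ \ell(x-\varepsilon)-\varepsilon\}.\tag{9}$$

Indeed, no term on the right exceeds $\ell(x)$, since $\ell$ is nonnegative and 1-Lipschitz. If $\ell(x)=0$, the first term equals $\ell(x)$. If $\ell(x)>0$, we have just shown that one of the other two does.

Finally, the Lipschitz property makes $t\mapsto\ell(t)-t$ and $t\mapsto\ell(-t)-t$ nonincreasing. Call their limits at $+\infty$ respectively $b_+$ and $b_-$; both lie in $[-\infty,\infty)$. Letting $\varepsilon\to\infty$ in (9) gives

$$\ell(x)=\max\{0,\ x+b_+,\ -x+b_-\}.$$

The two limits are not both $-\infty$, because $\ell\equiv0$ violates (7). □

### B.2 Proof of Theorem 4

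**(ii)⇒(i).** Since $g$ is 1-Lipschitz and $W_1\leqslant W_p$, the worst-case value is at most $\mathbb E^{F_0}[g(\boldsymbol\beta^\top\mathbf Z)]+\varepsilon\|\boldsymbol\beta\|_*$. The perturbation (6) with $T=1$ attains this bound.

**(i)⇒(ii).** The point masses used for (7) now give

$$\sup_{\|V\|_p\leqslant\varepsilon}\mathbb E[\ell(x+V)]=\ell(x)+\varepsilon,\tag{10}$$

so $\ell$ is again 1-Lipschitz. Fix any $x\in\mathbb R$ and $\varepsilon>0$. We claim that $\ell(x+v)=\ell(x)+\varepsilon$ for some $v$ with $|v|=\varepsilon$.

If $p=\infty$, the supremum in (10) is the maximum of $\ell(x+v)$ over $|v|\leqslant\varepsilon$. The Lipschitz property forces $|v|=\varepsilon$ at a maximizer.

If $p<\infty$, Young's inequality gives

$$\ell(x+v)\leqslant\ell(x)+|v|\leqslant\ell(x)+\varepsilon+\frac{\varepsilon}{p}\big(|v/\varepsilon|^p-1\big)=:\phi(v),$$

and the second inequality is strict unless $|v|=\varepsilon$. The gap $\phi(v)-\ell(x+v)$ is continuous and tends to infinity as $|v|\to\infty$, so it attains its minimum. Since $\mathbb E[\phi(V)]\leqslant\ell(x)+\varepsilon$ whenever $\|V\|_p\leqslant\varepsilon$, equation (10) forces this minimum to be zero. A minimizer proves the claim.

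Together with the Lipschitz property, the claim yields

$$\ell(x)=\max\{\ell(x+\varepsilon)-\varepsilon,\ \ell(x-\varepsilon)-\varepsilon\}.$$

Letting $\varepsilon\to\infty$ gives $\ell(x)=\max\{x+b_+,\,-x+b_-\}$, with $b_\pm$ defined as in B.1. Since $\ell$ is finite, it belongs to $\mathcal G$. □
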